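# Two-Step Power Series Inference without Identification or Eigenvalue Conditions, for Almost Every Finite-Dimensional First Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies two-step sieve M estimators with a finite-dimensional first step. The second step minimizes a smooth convex loss over a growing set of regressors that are polynomials in the first-step parameter, as power series in a generated regressor are. We show that the usual parametric two-step t-ratio for a linear functional is asymptotically standard normal for Lebesgue almost every value of the first-step parameter. We assume moment and density bounds, undersmoothing, and limits on the growth of the sieve. We place no bound on the eigenvalues of the second-step design, and the nonparametric model need not be identified. A pretest makes the confidence interval valid uniformly over the first-step parameter, and leaves it asymptotically unchanged at almost every value. In the nonparametric triangular model with a scalar regressor, a three-valued instrument gives root-n inference on smoothly weighted average derivatives, for almost every first stage whose shifts fit inside the common support.

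JEL Classification: C12, C14, C36

Keywords: Two-Step Sieve Estimation; Generated Regressors; Identification Failure; Discrete Instruments

## 1 Introduction

Control variable methods estimate a first-step equation, build a regressor from it, and enter that regressor flexibly in a second step. Standard errors are usually computed as if the second-step series were a correct parametric model, following Newey (1984) and Murphy and Topel (1985). Newey, Powell and Vella (1999), Das, Newey and Vella (2003) and Newey (2009) justified this practice in particular models. Hahn, Liao and Ridder (2018), hereafter HLR, justified it for general two-step sieve M estimators.

These results need a second step that is identified and sufficiently well conditioned. In primitive form, the requirement is a lower bound on the eigenvalues of the second moment matrix of the regressors; see HLR's Assumption D.2.(iv).[1] With observed regressors such a bound is a normalization, because the estimator does not depend on the basis. With generated regressors it has content, because a first-step error of order $n^{-1/2}$ can swamp the small eigenvalues. The bound also fails in ordinary applications. In the triangular model with a binary instrument, the structural function is unidentified at every first stage, and the smallest eigenvalue decays faster than exponentially in the degree of the series.

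We show that the parametric procedure does not need this requirement. Suppose that the first-step parameter $\gamma$ is finite dimensional and that the second-step regressors are polynomials in $\gamma$. Under the moment, density, undersmoothing and growth conditions of Section 3, we prove three results.

1. For $\gamma$ outside a Lebesgue null set, the usual two-step t-ratio is asymptotically standard normal. The null set does not depend on the distribution of the data. The functional may be root-n estimable, irregular or unidentified.
2. A pretest gives a confidence set that is asymptotically valid uniformly in $\gamma$. At almost every $\gamma$ it equals the usual interval with probability approaching one.
3. In the scalar triangular model, the two-step power series estimator gives valid inference with a finitely supported instrument, for almost every first stage. With three instrument values and a support condition, it is root-n normal for smoothly weighted average derivatives.

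The usual proofs begin by showing that the second moment matrices at the true and estimated $\gamma$ are close in relative terms. That statement can be false here (Remark 5.1). We work instead with two determinants. They may be extremely small, but they are polynomials in $\gamma$ of known degree, so they change rapidly in relative terms only on a set of small measure. Off that set, a $\gamma$-dependent change of basis makes the problem well conditioned. The number and degree of the regressors thus take over the role of the measure of ill-posedness.

Chen and Pouzo (2015) allow ill-posed sieve problems under identification and restrictions on the degree of ill-posedness. Bennett et al. (2022) allow unidentified functions, but require a strongly identified functional and use penalized estimators. Han (2020) studies regularized estimation of the triangular model under weak instruments. Identification with discrete instruments, including the role of irrational shifts, is due to D'Haultfœuille and Février (2015) and Torgovitsky (2015). Torgovitsky (2017) and Newey and Stouli (2021) use discrete instruments under functional form restrictions. Centorrino, Fève and Florens (2019) give convergence rates for a regularized estimator under full independence. We know of no earlier limit distribution for the nonparametric estimator of Newey, Powell and Vella with a finitely supported instrument.

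Three of our tools have close antecedents. Lemma A.1 belongs to the family of Cartan-type estimates for polynomials; see Levin (1964), Carbery and Wright (2001) and Kane (2014). The pretest follows the logic of Andrews and Cheng (2012). The small divisors in Section 5 resemble those in Johnstone and Raimondo (2004).

Section 2 defines the estimator and gives examples. Section 3 states the normality theorem, and Section 4 the uniform result. Section 5 treats discrete instruments. Section 6 discusses implications and limits, and Section 7 concludes. All proofs are in the Appendix.

## 2 Two-step Sieve M Estimation

The data are i.i.d. and include an outcome $y_i$ and covariates $w_i$. The first step delivers an estimator $\widehat\gamma$ of $\gamma_o\in\mathbb R^q$, with $q$ fixed, and estimates $\widehat\phi_i$ of its influence function.

The second step uses a vector $P_K(w,\gamma)$ of $k_K$ regressors, a loss $\ell$, and a fixed trimming set $\mathcal W$. Let $t_i=1\{w_i\in\mathcal W\}$. For a known vector $\rho_K(\gamma)$ representing the functional of interest, define

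$$
\widehat b(\gamma)=\arg\min_b\sum_{i=1}^n t_i\,\ell\big(y_i,P_K(w_i,\gamma)'b\big),\qquad \widehat\theta(\gamma)=\rho_K(\gamma)'\widehat b(\gamma),\qquad \widehat\theta=\widehat\theta(\widehat\gamma). \tag{1}
$$

Write $\ell_j$ for the $j$-th derivative of $\ell$ in its second argument. Let $\widehat P_i=P_K(w_i,\widehat\gamma)$, and let $\widehat e_i$ and $\widehat\ell_{2,i}$ be $\ell_1$ and $\ell_2$ at the fitted index. Put

$$
\widehat H=\frac1n\sum_{i=1}^n t_i\widehat\ell_{2,i}\widehat P_i\widehat P_i',\qquad \widehat v_i=\rho_K(\widehat\gamma)'\widehat H^{-1}\widehat P_i,\qquad \widehat G=\frac{\partial\widehat\theta(\gamma)}{\partial\gamma}\Big|_{\gamma=\widehat\gamma}.
$$

The parametric two-step variance estimator and confidence interval are

$$
\widehat\sigma^2=\frac1n\sum_{i=1}^n\big(\widehat G'\widehat\phi_i-t_i\widehat v_i\widehat e_i\big)^2,\qquad CI=\big[\widehat\theta\pm z_{1-\alpha/2}\,\widehat\sigma/\sqrt n\big]. \tag{2}
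$$

When the first step is an M estimator, $\widehat\sigma^2$ is the sieve variance estimator (19) of HLR. If (1) has no solution or $\widehat H$ is singular, we set $CI=\mathbb R$.

**Example 2.1 (Triangular Model)** Let $E[y|x,z]=m(x)+\lambda(x-R(z)'\gamma_o)$, where $E[x|z]=R(z)'\gamma_o$. The regressors are powers of $x$ and of $x-R(z)'\gamma$. If $z$ has finite support and $R(z)$ lists its indicators, the first step is unrestricted.

**Example 2.2 (Sample Selection)** As in Newey (2009), let the mean of $y$ in the selected sample be $x'\beta+\lambda(z'\gamma_o)$. The regressors are $x$ and powers of $z'\gamma$. The selection indicator is part of $w$, and $\mathcal W$ contains only selected observations.

**Example 2.3 (Binary Response with a Control Variable)** Let the log odds of $y=1$ be $m(x)+\lambda(x-R(z)'\gamma_o)$. The regressors are those of Example 2.1, and $\ell$ is the logistic loss.

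## 3 Asymptotic Normality

Fix a probability measure $\mu$ on $\mathcal W$, for instance the uniform one. For functions, $\|\cdot\|$ is the $L_2(\mu)$ norm, and for matrices it is the operator norm. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm.

**Assumption 3.1** *For all large $K$:*

*(i) the entries of $P_K(w,\cdot)$ and $\rho_K(\cdot)$ are real polynomials in $\gamma$ of degree at most $D_K$, where $D_K\ge1$;*

*(ii) for all $\gamma$, the entries of $P_K(\cdot,\gamma)$ lie in one linear space $\mathcal Q_K$ of dimension $d_K$, on which $\sup_{\mathcal W}|f|\le\zeta_K\|f\|$;*

*(iii) the entries of $P_K(\cdot,\gamma)$ are linearly independent for at least one $\gamma$, and $\rho_K$ is not identically zero.*

Part (iii) only asks that the estimator can be computed and is not trivial. For part (ii), suppose that $\mu$ is uniform on the product of a finite set and a $p$-dimensional box, and that the regressors are polynomials of degree $O(K)$ on the box. A tensor Legendre basis then gives $d_K=O(K^p)$ and $\zeta_K=O(K^p)$.

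In the next two assumptions, $M$ is a fixed constant and the distribution of the data may change with $n$. The function $f_o$ is the true second-step index, and $\theta_o$ is the parameter of interest.

**Assumption 3.2** *(i) On $\mathcal W$, the law of $w$ has a $\mu$-density between $1/M$ and $M$.*

*(ii) The loss $\ell(y,\cdot)$ is convex and three times continuously differentiable. With $e=\ell_1(y,f_o(w))$ and*
$$L=|e|+\sup_{|a-f_o(w)|\le1}\big(|\ell_2(y,a)|+|\ell_3(y,a)|\big),$$
*we have $E[e|w]=0$, $E[\ell_2(y,f_o(w))|w]\ge1/M$ and $E[L^4|w]\le M$ on $\mathcal W$.*

*(iii) $\sqrt n(\widehat\gamma-\gamma_o)=n^{-1/2}\sum_i\phi_i+o_p(1)$, where $E\phi=0$, $E|\phi|^4\le M$ and $n^{-1}\sum_i|\widehat\phi_i-\phi_i|^2=o_p(1)$.*

*(iv) $E[(e+a'\phi)^2|w]\ge1/M$ on $\mathcal W$, for all $a\in\mathbb R^q$.*

Part (iv) rules out exact cancellation between the two steps. If $\phi$ is a function of $w$, as in Example 2.1, it reduces to $E[e^2|w]\ge1/M$.

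Define

$$
\Lambda_K(\gamma)=\sup\{\rho_K(\gamma)'b:\|P_K(\cdot,\gamma)'b\|\le1\},\qquad N_K=k_KD_K,\qquad r_K=\frac1{KN_K\log^3(KN_K)} .
$$

The number $\Lambda_K(\gamma)$ is the norm of the sieve Riesz representer.

**Assumption 3.3** *(i) There are vectors $b_K$ such that $f_K(w,\gamma)=P_K(w,\gamma)'b_K$ and $\theta_K(\gamma)=\rho_K(\gamma)'b_K$ satisfy*
$$\sup_{w\in\mathcal W}|f_K(w,\gamma_o)-f_o(w)|+|\theta_K(\gamma_o)-\theta_o|=o(n^{-1/2}).$$
*Their first and second derivatives in $\gamma$ are bounded by $M$ for $w\in\mathcal W$ and $|\gamma-\gamma_o|\le1/M$.*

*(ii) $\Lambda_K(\gamma_o)\ge1/M$.*

*(iii) $K\to\infty$ and $\zeta_K^2d_K^2=o(n)$.*

*(iv) $d_K/r_K^2=o(n)$.*

Part (i) is undersmoothing. Part (ii) says that the functional is not degenerate. There is no upper bound on $\Lambda_K$, and the same distribution of the data may satisfy part (i) for many values of $\theta_o$.

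**Theorem 3.1** *Under Assumption 3.1 there is a Lebesgue null set $\mathcal E\subset\mathbb R^q$, determined by $\mu$, $(P_K)$ and $(\rho_K)$, with the following property. If $\gamma_o\notin\mathcal E$ is fixed and Assumptions 3.2 and 3.3 hold, then*

$$
\frac{\sqrt n(\widehat\theta-\theta_o)}{\widehat\sigma}\to_d N(0,1). \tag{3}
$$

*Moreover, $\widehat\sigma/\Lambda_K(\gamma_o)$ lies between two positive constants with probability approaching one.*

**Proof.** In Appendix B. ■

In a fixed polynomial model, the singular values of $\gamma$ form a set of dimension at most $q-1$. The bound for a sieve approaches this value as the sieve grows more slowly.

**Theorem 3.2** *Let Assumption 3.1 hold with $N_K=O(K^c)$, and let $a>c+1$. Among sieves with $d_KK^{2a}=o(n)$, Theorem 3.1 holds with an exceptional set of Hausdorff dimension at most $q-1+(c+1)/a$.*

**Proof.** In Appendix B. ■

## 4 Uniformly Valid Inference

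Theorem 3.1 is pointwise in $\gamma_o$. To obtain a uniform statement, we describe the troublesome values explicitly. Since $P_K$ and $\rho_K$ are polynomials, they are defined for complex $\gamma$. With a bar denoting conjugation, let

$$
\Gamma(\gamma)=\int\overline{P_K(w,\gamma)}\,P_K(w,\gamma)'\,d\mu(w),\qquad \Delta_0=\det\Gamma,\qquad \Delta_1=\det(\Gamma+\bar\rho_K\rho_K')-\det\Gamma .
$$

For real $\gamma$ with $\Delta_0(\gamma)>0$, we have $\Delta_1=\Lambda_K^2\Delta_0$.

Call $\gamma\in\mathbb R^q$ *stable at radius $r$* if, for $l=0,1$,

$$
\Delta_l(\gamma)>0\quad\text{and}\quad\Delta_l(\gamma+\delta)\le4\Delta_l(\gamma)\ \text{ for all }\delta\in\mathbb C^q\text{ with }|\delta|_\infty\le r. \tag{4}
$$

Let $\mathcal G_K(r)$ be the set of such $\gamma$. This set does not depend on the data, and (4) restricts only relative changes in the determinants. Define

$$
CI^*=CI\ \text{ if }\widehat\gamma\in\mathcal G_K(r_K),\qquad CI^*=\mathbb R\ \text{ otherwise}.
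$$

**Theorem 4.1** *Let Assumption 3.1 hold.*

*(i) Along every sequence of distributions satisfying Assumptions 3.2 and 3.3, with $\gamma_o$ varying arbitrarily with $n$, we have $\liminf_n\Pr(\theta_o\in CI^*)\ge1-\alpha$.*

*(ii) Under the conditions of Theorem 3.1, $\Pr(CI^*=CI)\to1$.*

*(iii) In any cube, the complement of $\mathcal G_K(r_K)$ has Lebesgue measure $O(1/(K\log^2K))$.*

**Proof.** In Appendix B. ■

## 5 An Application

Consider the triangular model with scalar $x$ and an instrument $z\in\{1,\dots,J\}$:

$$
y=m(x)+\lambda(u)+\epsilon,\qquad x=h_z+u,\qquad E[u|z]=0,\qquad E[\epsilon|u,z]=0. \tag{5}
$$

The first-step parameter is $h=(h_1,\dots,h_J)$, estimated by the group means of $x$. We take $\widehat\phi_{i,j}=1\{z_i=j\}(x_i-\widehat h_j)/\widehat\pi_j$, where $\widehat\pi_j$ is the sample frequency of $z=j$. The second step is least squares on

$$
1,\ x,\dots,x^K,\quad x-\widehat h_z,\dots,(x-\widehat h_z)^K,
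$$

using the observations with $x$ in a fixed compact interval $\mathcal X$.

The parameter of interest is $\theta_o=\int m\,d\omega$, where $\omega$ is a nonzero finite signed measure on $\mathcal X$ with total mass zero. Contrasts $m(x_1)-m(x_0)$ have this form. So do weighted average derivatives $\int\pi m'$, where the weight $\pi\in C^2(\mathbb R)$ is supported in $\mathcal X$.

**Assumption 5.1** *(i) Each value of $z$ has positive probability, and $Eu^4<\infty$. On $\mathcal X$, each conditional density of $x$ given $z$ is bounded away from zero and infinity, $E[\epsilon^2|x,z]$ is bounded away from zero, and $E[\epsilon^4|x,z]$ is bounded.*

*(ii) $m$ and $\lambda$ are Hölder smooth of order $s>7/2$ on compact subsets of $\mathbb R$.*

*(iii) $K^7\log^6K=o(n)$ and $n=o(K^{2s})$.*

The power $K^7$ is the one that appears in condition (115) of HLR for their well-conditioned example.

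**Theorem 5.1** *Let $J\ge2$. There is a null set of $h\in\mathbb R^J$, depending only on $\mathcal X$ and $\omega$, outside which Assumption 5.1 implies the following.*

*(i) The limit (3) holds.*

*(ii) Suppose that three of the $h_j$ lie in an interval no longer than $\mathcal X$. Then $\widehat\sigma=O_p(K^{3+\varepsilon})$ for every $\varepsilon>0$, so the length of $CI$ tends to zero in probability. Suppose in addition that $\omega$ has a density which, extended by zero, lies in the Sobolev space $H^\nu(\mathbb R)$ for some $\nu>1/2$. Then, for some $\sigma\in(0,\infty)$,*
$$\sqrt n(\widehat\theta-\theta_o)\to_dN(0,\sigma^2),\qquad\widehat\sigma\to_p\sigma .$$

*(iii) If $J=2$, then $\theta_o$ is not identified and the length of $CI$ diverges in probability.*

**Proof.** In Appendix C. ■

The Sobolev condition holds for the weighted average derivatives above. Thus one estimator and one standard error cover the root-n, irregular and unidentified cases.

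**Remark 5.1.** When $J=2$, the largest eigenvalue of $\Gamma(h)^{-1}\Gamma(\widehat h)$ diverges faster than every power of $n$; see Appendix C. The matrices at the true and estimated first step are therefore not comparable, although (3) holds.

**Remark 5.2.** This ill conditioning does not prevent precise inference on other functionals. Let $J=2$ and
$$\theta_o=\int\pi(x)[m(x+h_2-h_1)-m(x)]\,dx,$$
where $\pi$ is a bounded probability density. Suppose that its support and the translate of the support by $h_2-h_1$ both lie in $\mathcal X$. Here $\rho_K$ is a polynomial in $h$, and (14) below shows that $\Lambda_K$ is bounded. Theorem 3.1 gives valid intervals of length $O_p(n^{-1/2})$ for almost every such $h$.

## 6 Practical Implication

**Remark 6.1.** Under our assumptions, near collinearity between a control function and the other regressors is not in itself a reason to distrust (2). At stable values of $\gamma$, the standard error reflects it correctly. This statement concerns the exact solution of (1). It does not cover software that drops nearly collinear columns or adds a ridge penalty, and extended precision arithmetic may be needed.

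**Remark 6.2.** Some exceptional set is unavoidable. The framework contains the control function form of linear instrumental variables regression, whose t-ratio is not normal when the instrument is irrelevant (Staiger and Stock, 1997). See also Dufour (1997) on the need for unbounded confidence sets.

**Remark 6.3.** Smoothness in $\gamma$ cannot replace Assumption 3.1.(i). Let $y\sim N(0,1)$, and let $\widehat\gamma$ be the mean of independent $N(\gamma_o,1)$ data. Take $\rho_K=1$, $\theta_o=0$, and the single regressor $e^{-\kappa}\sin(\kappa\gamma)$, where $\kappa=e^K$ and $K\asymp n^{1/10}$. Each derivative of this regressor is bounded uniformly in $K$. But $\widehat G=-\kappa\cot(\kappa\widehat\gamma)\widehat\theta$ and $\widehat\sigma\ge(1+o_p(1))|\widehat G|$. The t-ratio is thus $O_p(\sqrt n/\kappa)$, and it tends to zero at every $\gamma_o$.

**Remark 6.4.** HLR allow a first step of growing dimension and general sieves. Our results do not. They also exclude nonsmooth losses, and we do not claim that the growth conditions are sharp.

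## 7 Conclusion

With a finite-dimensional first step and an undersmoothed polynomial second step, parametric two-step inference is valid at almost every first-step value under the conditions of Section 3. The nonparametric model need not be identified or well conditioned. The remaining values are handled by a pretest based on two known determinants. Whether a similar result holds for a first step of growing dimension is open.

## Notes

[1] Numbered assumptions and equations of HLR refer to their March 2016 version.

# Appendix

Throughout, $C$ denotes a constant that does not depend on $n$ or $K$. We often drop the subscript $K$.

## A Stability of Polynomial Sieves

**Lemma A.1** *Let $\Omega$ be a vector of real polynomials on $\mathbb C^q$, of degree at most $N$ and not all zero. Let $U\subset\mathbb R^q$ be a cube and let $0<r\le1/2$. For all $\gamma\in U$ outside a set of measure at most $CNr\log(1/r)$,*
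$$\Omega(\gamma)\ne0\quad\text{and}\quad|\Omega(\gamma+\delta)|\le2|\Omega(\gamma)|\ \text{ for all }\delta\in\mathbb C^q\text{ with }|\delta|_\infty\le r.$$
*The constant $C$ depends only on $q$ and $U$.*

**Proof.** Put $R=2r$. First let $W$ be a nonzero vector of real polynomials in one variable, of degree $n_0\le N$. On the real line, $|W(x)|^2$ is a nonnegative polynomial of degree $2n_0$. It therefore equals $|p(x)|^2$ for a polynomial $p$ of degree $n_0$ whose zeros $z_1,\dots,z_{n_0}$ lie in the closed lower half-plane.

The rational function $W/p$ has norm one on the real line, has no poles in the closed upper half-plane, and is bounded at infinity. By the maximum principle, $|W(z)|\le|p(z)|$ when $\operatorname{Im}z\ge0$. Also $|W(\bar z)|=|W(z)|$. Hence, for real $x$ with $W(x)\neq0$,

$$
\sup_{|\delta|\le R}\frac{|W(x+\delta)|}{|W(x)|}\le\prod_{i=1}^{n_0}\Big(1+\frac R{|x-z_i|}\Big).
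$$

Since $|x-z_i|\ge|x-\operatorname{Re}z_i|$, for any interval $I$ we get

$$
\int_I\log\sup_{|\delta|\le R}\frac{|W(x+\delta)|}{|W(x)|}\,dx\le2N\int_0^{|I|/2}\log(1+R/t)\,dt\le CNr\log(1/r). \tag{6}
$$

Now let $\Omega_\alpha=\partial^\alpha\Omega/\alpha!$ for multi-indices $\alpha$. Let $W_j$ stack the vectors $R^{|\alpha|}\Omega_\alpha$ over all $\alpha$ supported on the first $j$ coordinates, so that $W_0=\Omega$. By Parseval's identity, $|W_j(\gamma)|^2$ is the average of $|W_{j-1}|^2$ over the circle of radius $R$ around $\gamma$ in the $j$-th coordinate.

Apply (6) to $W_{j-1}$ in that coordinate. The lines on which $W_{j-1}$ vanishes identically form a null set. Integrating over the other coordinates and summing over $j$ gives

$$
\int_U\log\big(|W_q|/|\Omega|\big)\,d\gamma\le CNr\log(1/r).
$$

The integrand is nonnegative. By Markov's inequality, outside a set of measure $CNr\log(1/r)$ we have $\Omega(\gamma)\ne0$ and

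$$
\sum_{\alpha\ne0}R^{2|\alpha|}|\Omega_\alpha(\gamma)|^2\le(3/4)^q|\Omega(\gamma)|^2 .
$$

Since $\sum_\alpha4^{-|\alpha|}=(4/3)^q$, Taylor's formula and the Cauchy–Schwarz inequality give $|\Omega(\gamma+\delta)-\Omega(\gamma)|\le|\Omega(\gamma)|$ for $|\delta|_\infty\le r$. ■

If $|\Omega(\gamma+\delta)|\le2|\Omega(\gamma)|$ for all $|\delta|_\infty\le r$, the Schwarz lemma on complex lines through $\gamma$ gives

$$
|\Omega(\gamma+\delta)-\Omega(\gamma)|\le3|\Omega(\gamma)|\,|\delta|_\infty/r\qquad\text{for }|\delta|_\infty\le r. \tag{7}
$$

Let $\varphi$ be a real orthonormal basis of $\mathcal Q_K$, and write $P(w,\gamma)'=\varphi(w)'T(\gamma)$. The $d_K\times k$ matrix $T$ is polynomial in $\gamma$. Let $\Omega_0$ be the vector of $k\times k$ minors of $T$. Let $\Omega_1$ be the vector of those $k\times k$ minors of $\binom{T}{\rho'}$ that use the last row. By the Cauchy–Binet formula,

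$$
\Delta_0=|\Omega_0|^2,\qquad\Delta_1=|\Omega_1|^2 .
$$

Both vectors have degree at most $N_K$. By Assumption 3.1.(iii), $\Omega_0$ and $\rho$ are both nonzero at almost every real $\gamma$. Hence $\Omega_1$ is not identically zero either.

**Lemma A.2** *Let Assumption 3.1 hold.*

*(i) For every cube $U$ and $0<r\le1/2$, the set $U\setminus\mathcal G_K(r)$ has measure at most $CN_Kr\log(1/r)$.*

*(ii) If $\gamma\in\mathcal G_K(r)$, $\gamma^*\in\mathbb R^q$ and $|\gamma^*-\gamma|_\infty\le r/18$, then $\gamma^*\in\mathcal G_K(r/18)$.*

**Proof.** Part (i) is Lemma A.1 applied to $\Omega_0$ and $\Omega_1$. For (ii), let $|\delta|_\infty\le r/18$. Inequality (7) gives $|\Omega_l(\gamma^*)|\ge\frac56|\Omega_l(\gamma)|$ and $|\Omega_l(\gamma^*+\delta)|\le\frac43|\Omega_l(\gamma)|$. The ratio of these two bounds is less than 2. ■

**Lemma A.3** *Let Assumption 3.1 hold, let $\gamma_o\in\mathcal G_K(r)$, and put $\Lambda=\Lambda_K(\gamma_o)$. There are invertible matrices $S(\gamma)$, smooth on the real cube $|\gamma-\gamma_o|_\infty\le r/12$, such that $\widetilde P=S'P$ and $\widetilde\rho=S'\rho$ have the following properties. The entries of $\widetilde P(\cdot,\gamma_o)$ are orthonormal in $L_2(\mu)$, and $|\widetilde\rho(\gamma_o)|=\Lambda$. On the cube, for all $j\le q$ and $c\in\mathbb R^k$,*

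$$
\|\partial_j\widetilde P(\cdot,\gamma)'c\|\le17|c|/r,\qquad|\partial_j\widetilde\rho(\gamma)|\le17\Lambda/r. \tag{8}
$$

**Proof.** A constant change of basis multiplies $\Delta_0$ and $\Delta_1$ by the same number. We may therefore assume $\Gamma(\gamma_o)=I$, so that $|\rho(\gamma_o)|=\Lambda$. Let

$$
A(\gamma)=\begin{pmatrix}T(\gamma)\\ \rho(\gamma)'/\Lambda\end{pmatrix}.
$$

Its vector of $k\times k$ minors is $\Omega=(\Omega_0,\Omega_1/\Lambda)$. We have $|\Omega(\gamma_o)|=\|A(\gamma_o)\|=\sqrt2$. By (4), inequality (7) applies to $\Omega$ at $\gamma_o$.

Multiply $A$ on the left by a constant real orthogonal matrix so that it becomes $\binom XY$, with $X$ square and $Y(\gamma_o)=0$. This acts isometrically on the vector of minors. At $\gamma_o$, the only nonzero minor is $\det X$, and its modulus is $\sqrt2$.

For complex $\gamma$ with $|\gamma-\gamma_o|_\infty\le r/6$, (7) shows that the vector of minors moves by at most $\sqrt2/2$. Thus $|\det X(\gamma)|\ge\sqrt2/2$, and the other minors have joint Euclidean norm at most $\sqrt2/2$. By Cramer's rule, the entries of $YX^{-1}$ are, up to sign, distinct members of these other minors divided by $\det X$. Hence $\|YX^{-1}\|\le1$.

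Take $S(\gamma)=X(\gamma)^{-1}X(\gamma_o)$. It is holomorphic, real for real $\gamma$, and equal to $I$ at $\gamma_o$. Moreover,

$$
\|A(\gamma)S(\gamma)-A(\gamma_o)\|=\|Y(\gamma)X(\gamma)^{-1}X(\gamma_o)\|\le\sqrt2 .
$$

Cauchy's estimate on discs of radius $r/12$ gives $\|\partial_j(AS)\|\le12\sqrt2/r$ on the cube. Its two blocks of rows give (8). ■

## B Proof of Results in Sections 3 and 4

**Lemma B.1** *Let Assumptions 3.1, 3.2 and 3.3.(i)–(iii) hold, with $\gamma_o$ possibly depending on $n$. Suppose that $\gamma_o\in\mathcal G_K(r)$ for a sequence $r$ with $d_K/r^2=o(n)$. Put $\Lambda=\Lambda_K(\gamma_o)$. Then there are nonrandom $\sigma_n\in[\Lambda/C,C\Lambda]$ such that*
$$\sqrt n(\widehat\theta-\theta_o)/\sigma_n\to_dN(0,1),\qquad\widehat\sigma/\sigma_n\to_p1 .$$

**Proof.** Put $\eta=\sqrt{d_K/n}$, $\kappa=1/(r\sqrt n)$ and $\delta=\widehat\gamma-\gamma_o$. The growth conditions state that

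$$
\zeta\eta^2=o(n^{-1/2}),\qquad\kappa\eta=o(n^{-1/2}). \tag{9}
$$

They imply that $\zeta\eta$, $\eta/r$ and $\kappa$ tend to zero. Since $\delta=O_p(n^{-1/2})$, the estimate $\widehat\gamma$ lies in the interior of the cube of Lemma A.3 with probability approaching one.

The function $\widehat\theta(\gamma)$, its gradient, and the quantities $\widehat v_i$ and $\widehat e_i$ do not depend on the basis, even if the basis varies with $\gamma$. We therefore use $\widetilde P$ and $\widetilde\rho$. Write $P_o,\rho_o$ for their values at $\gamma_o$, and $\widehat P,\widehat\rho$ for their values at $\widehat\gamma$. By (8),

$$
\sup_{|c|=1}\|(\widehat P-P_o)'c\|=O_p(\kappa),\qquad|\widehat\rho-\rho_o|=O_p(\kappa\Lambda). \tag{10}
$$

Parametrize the index as $f_K(w,\gamma)+\widetilde P(w,\gamma)'\tau$. The corresponding value of the functional is $\theta_K(\gamma)+\widetilde\rho(\gamma)'\tau$.

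*Step 1: sample moments.* Write $\mathbb P_ng=n^{-1}\sum_it_ig_i$ and $E_tg=E[tg]$. We have $|\varphi(w)|\le\zeta$ and $\int|\varphi|^2d\mu=d_K$. For any variable $a$ with $E[a^2|w]\le C$ on $\mathcal W$, computing second moments gives

$$
|(\mathbb P_n-E_t)a\varphi|=O_p(\eta),\qquad\|(\mathbb P_n-E_t)a\varphi\varphi'\|=O_p(\zeta\eta). \tag{11}
$$

In particular, with probability approaching one, $\mathbb P_n(1+L^2)f^2\le C\|f\|^2$ for all $f\in\mathcal Q_K$. These bounds are uniform over $\mathcal Q_K$, so they apply to functions that depend on $\widehat\gamma$.

Let $\ell_2^o=\ell_2(y,f_o(w))$. Let $\dot f$ and $\dot\theta$ be the $\gamma$-gradients of $f_K$ and $\theta_K$ at $\gamma_o$. Define

$$
H=E_t\ell_2^oP_oP_o',\qquad B=E_t\ell_2^oP_o\dot f',\qquad v=\rho_o'H^{-1}P_o,\qquad G=\dot\theta-B'H^{-1}\rho_o,
$$

and $\sigma_n^2=E(G'\phi-tve)^2$. The eigenvalues of $H$ lie in $[1/C,C]$, and $\|B\|\le C$. Hence $\Lambda/C\le\|v\|\le C\Lambda$. Assumption 3.3.(ii) also gives $|G|\le C\Lambda$, so $\sigma_n\le C\Lambda$. Assumption 3.2.(iv) gives $\sigma_n^2\ge E_tv^2/M\ge\Lambda^2/C$.

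*Step 2: the estimator.* Let $\xi_\tau=f_K(\cdot,\widehat\gamma)+\widehat P'\tau-f_o$. Uniformly on $\mathcal W$,

$$
\xi_0=\dot f'\delta+o_p(n^{-1/2}),\qquad|\xi_\tau|\le O_p(n^{-1/2})+O_p(\zeta)|\tau| .
$$

The gradient and Hessian of the criterion in $\tau$ are

$$
\Psi(\tau)=\mathbb P_n\widehat P\,\ell_1(y,f_o+\xi_\tau),\qquad\mathcal H(\tau)=\mathbb P_n\widehat P\widehat P'\ell_2(y,f_o+\xi_\tau).
$$

Choose $\bar\eta$ with $\bar\eta/\eta\to\infty$ and $\zeta\bar\eta\to0$. When $|\xi_\tau|\le1$, we have $|\ell_2(y,f_o+\xi_\tau)-\ell_2^o|\le L|\xi_\tau|$. With (10) and (11), this gives

$$
\|\mathcal H(\tau)-H\|\le O_p(1)(\zeta|\tau|+\zeta\eta+\kappa)\quad\text{uniformly for }|\tau|\le\bar\eta. \tag{12}
$$

A Taylor expansion of $\ell_1$ gives

$$
\Psi(0)=\mathbb P_n\widehat Pe+(\mathbb P_n\ell_2^o\widehat P\dot f')\delta+o_p(n^{-1/2}).
$$

By (10) and (11), the first term is $\mathbb P_nP_oe+O_p(\kappa\eta)$, and the matrix in the second is $B+o_p(1)$. Thus

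$$
\Psi(0)=\mathbb P_nP_oe+B\delta+o_p(n^{-1/2})=O_p(\eta).
$$

By (12), with probability approaching one, the criterion is uniformly strongly convex on $|\tau|\le\bar\eta$, and $\tau'\Psi(\tau)>0$ on the boundary of this ball. Since the criterion is convex, it has a unique global minimizer $\widehat\tau$, and $|\widehat\tau|=O_p(\eta)$. The first-order condition, (12) and (9) give

$$
\widehat\tau=-H^{-1}(\mathbb P_nP_oe+B\delta)+o_p(n^{-1/2}).
$$

Now $\widehat\theta=\theta_K(\widehat\gamma)+\widehat\rho'\widehat\tau$, and $(\widehat\rho-\rho_o)'\widehat\tau=O_p(\Lambda\kappa\eta)$. Therefore

$$
\sqrt n(\widehat\theta-\theta_o)=n^{-1/2}\sum_{i=1}^n\big(G'\phi_i-t_iv(w_i)e_i\big)+o_p(\Lambda). \tag{13}
$$

The summands have mean zero, variance $\sigma_n^2$, and fourth moment at most $C\zeta^2\Lambda^4$. Since $\zeta^2=o(n)$, Lyapunov's theorem proves the first claim. The same moment bound shows that the sample second moment of the summands is $\sigma_n^2(1+o_p(1))$.

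*Step 3: the standard error.* By (12), $\widehat H=\mathcal H(\widehat\tau)=H+o_p(1)$ in the new basis. Since $|\widehat e-e|\le L|\xi_{\widehat\tau}|$, Step 1 gives $\mathbb P_n(\widehat e-e)^2=O_p(\eta^2)$. The implicit function theorem gives, with all derivatives at $\widehat\gamma$,

$$
\widehat G_j=\partial_j\theta_K+\partial_j\widetilde\rho\,'\widehat\tau-\widehat\rho'\widehat H^{-1}\,\mathbb P_n\Big[\widehat e\,\partial_j\widetilde P+\widehat\ell_2\widehat P\,(\partial_j\widetilde P)'\widehat\tau+\widehat\ell_2\widehat P\,\partial_jf_K\Big].
$$

By (8), the term $\partial_j\widetilde\rho\,'\widehat\tau$ is $O_p(\Lambda\eta/r)$. The entries of $\partial_j\widetilde P$ lie in $\mathcal Q_K$. By (8), (11) and the Cauchy–Schwarz inequality, the first two terms in the bracket therefore have sample means of norm $O_p(\eta/r)$. The sample mean of the third is the $j$-th column of $B$, up to $o_p(1)$. Since $\eta/r\to0$, we obtain $\widehat G=G+o_p(\Lambda)$.

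Next, $\widehat v=\widehat\rho'\widehat H^{-1}\widehat P$ lies in $\mathcal Q_K$ and satisfies $\|\widehat v-v\|=o_p(\Lambda)$. Hence

$$
\mathbb P_n(\widehat v\widehat e-ve)^2\le2\,\mathbb P_nL^2(\widehat v-v)^2+2\sup_{\mathcal W}\widehat v^2\;\mathbb P_n(\widehat e-e)^2=o_p(\Lambda^2)+O_p(\zeta^2\eta^2\Lambda^2).
$$

Also $n^{-1}\sum_i(\widehat G'\widehat\phi_i-G'\phi_i)^2=o_p(\Lambda^2)$. The summands in (2) thus differ from those in (13) by $o_p(\Lambda)$ in root mean square. This proves $\widehat\sigma/\sigma_n\to_p1$. ■

**Proof of Theorem 3.1.** Let $\mathcal E$ be the set of $\gamma$ that lie outside $\mathcal G_K(18r_K)$ for infinitely many $K$. By Lemma A.2.(i), the complement of $\mathcal G_K(18r_K)$ in any cube has measure $O(1/(K\log^2K))$. This is summable, so $\mathcal E$ is null by the Borel–Cantelli lemma. For $\gamma_o\notin\mathcal E$ and large $n$, Lemma B.1 applies with $r=18r_K$. ■

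**Proof of Theorem 3.2.** Put $r=K^{-a}$. Take as exceptional set the $\gamma$ that lie outside $\mathcal G_K(r/18)$ for infinitely many $K$. Off this set, Lemma B.1 applies.

Fix a cube $U$, and choose a maximal $(r/18)$-separated subset of $U\setminus\mathcal G_K(r/18)$ in the maximum norm. The open cubes of radius $r/36$ around its points are disjoint. By Lemma A.2.(ii), they lie outside $\mathcal G_K(r)$. By Lemma A.2.(i), applied to a larger cube, there are at most $CK^cr^{1-q}\log(1/r)$ of them.

By maximality, the cubes of radius $r/18$ around the same points cover $U\setminus\mathcal G_K(r/18)$. The series $\sum_KK^cK^{-a(\beta+1-q)}\log K$ converges when $\beta>q-1+(c+1)/a$. For such $\beta$, the exceptional set has zero $\beta$-dimensional Hausdorff measure. ■

**Proof of Theorem 4.1.** (i) It suffices to consider two kinds of subsequences. If $\gamma_o\in\mathcal G_K(r_K/18)$ along the subsequence, Lemma B.1 shows that $CI$ has limiting coverage $1-\alpha$, and $CI^*\supset CI$. If $\gamma_o\notin\mathcal G_K(r_K/18)$ along the subsequence, Lemma A.2.(ii) shows that $\widehat\gamma\notin\mathcal G_K(r_K)$ whenever $|\widehat\gamma-\gamma_o|_\infty\le r_K/18$. Then $CI^*=\mathbb R$ with probability approaching one.

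(ii) For $\gamma_o\notin\mathcal E$ and large $n$, we have $\gamma_o\in\mathcal G_K(18r_K)$. By Lemma A.2.(ii), $\widehat\gamma\in\mathcal G_K(r_K)$ whenever $|\widehat\gamma-\gamma_o|_\infty\le r_K$. This event has probability approaching one.

(iii) This is Lemma A.2.(i). ■

## C Proof of Results in Section 5

We use two classical facts on compact intervals.

- A function that is Hölder smooth of order $s>2$ has polynomial approximants of degree $K$ whose $j$-th derivatives have uniform error $O(K^{j-s})$, for $j=0,1,2$ (DeVore and Lorentz, 1993, Chapter 8).
- A polynomial $p$ of degree $K$ satisfies $\|p'\|_{L_2}\le CK^2\|p\|_{L_2}$ (Hille, Szegő and Tamarkin, 1937).

In this appendix, constants may depend on $h$. We discard the null set on which two of the $h_j$ coincide.

**Proof of Theorem 5.1.(i).** Let $\mu$ be uniform on $\mathcal W=\mathcal X\times\{1,\dots,J\}$. Let $\mathcal Q_K$ consist of the functions that are polynomials of degree at most $K$ in $x$ for each value of $z$. Then $k_K=2K+1$, $D_K=K$, $d_K=J(K+1)$ and $\zeta_K=\sqrt J(K+1)$.

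Suppose that $h_1\ne h_2$, and that polynomials $\bar m,\bar\lambda$ satisfy $\bar m(x)+\bar\lambda(x-h_j)\equiv0$ for $j=1,2$. Then $\bar\lambda$ is periodic and hence constant. The regressors are therefore linearly independent. By the Weierstrass theorem, $\rho_K\ne0$ for large $K$. This verifies Assumption 3.1.

Assumption 3.2 holds with $\ell(y,a)=(y-a)^2/2$, $e=-\epsilon$ and $\phi_j=1\{z=j\}u/\Pr(z=j)$. Polynomial approximation gives Assumption 3.3.(i). The sieves are nested, so $\Lambda_K(h)$ is nondecreasing in $K$, which gives Assumption 3.3.(ii). Finally, $\zeta_K^2d_K^2\asymp K^4$ and $d_K/r_K^2\asymp K^7\log^6K$. Theorem 3.1 applies. ■

**Proof of Theorem 5.1.(ii).** By Theorem 3.1, we need to bound $\Lambda_K(h)$. Let $\bar m,\bar\lambda$ be polynomials of degree at most $K$, and let $g(x,j)=\bar m(x)+\bar\lambda(x-h_j)$. Whenever $x$ and $x+h_l-h_j$ both lie in $\mathcal X$,

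$$
\bar m(x+h_l-h_j)-\bar m(x)=g(x+h_l-h_j,l)-g(x,j). \tag{14}
$$

Label the three means $h_1<h_2<h_3$. Put $A=h_3-h_1$, $a=h_2-h_1$ and $\vartheta=a/A$. Let $x_0$ be the left endpoint of $\mathcal X$ and let $I=[x_0,x_0+A)$. Let $F$ be the $A$-periodic extension of $\bar m$ from $I$, with Fourier coefficients $F_l$.

Telescoping (14) with the shift $A$ gives $\|\bar m-F\|_{L_2(\mathcal X)}\le C\|g\|$. For $x\in I$, the difference $F(x+a)-F(x)$ equals either $\bar m(x+h_2-h_1)-\bar m(x)$ or $\bar m(x+h_2-h_3)-\bar m(x)$, with both arguments in $I$. By (14) and Parseval's identity,

$$
\|\bar m-F\|^2_{L_2(\mathcal X)}+\sum_l\langle l\vartheta\rangle^2|F_l|^2\le C\|g\|^2, \tag{15}
$$

where $\langle\cdot\rangle$ is the distance to the nearest integer.

*General $\omega$.* By the Borel–Cantelli lemma, almost every $\vartheta$ satisfies $\langle l\vartheta\rangle\ge c_\varepsilon|l|^{-1-\varepsilon}$ for all $l\neq0$ and all $\varepsilon>0$. Moving a constant from $\bar m$ to $\bar\lambda$, we may assume $F_0=0$.

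By (14), $|\bar m(x_0+A)-\bar m(x_0)|\le2\zeta_K\|g\|$. Integration by parts therefore gives, for $R\ge1$,

$$
\Big(\sum_{|l|>R}|F_l|^2\Big)^{1/2}\le\frac{C\|\bar m'\|_{L_2(\mathcal X)}}R+\frac{CK\|g\|}{\sqrt R}.
$$

Use (15) for $0<|l|\le R$, and the derivative inequality for $\bar m'$. This yields

$$
\|\bar m\|_{L_2(\mathcal X)}\le C\big(R^{1+\varepsilon}+KR^{-1/2}\big)\|g\|+CK^2R^{-1}\|\bar m\|_{L_2(\mathcal X)} .
$$

Taking $R$ to be a large multiple of $K^2$ gives $\|\bar m\|_{L_2(\mathcal X)}\le CK^{2+2\varepsilon}\|g\|$. Since $\sup_{\mathcal X}|\bar m|\le CK\|\bar m\|_{L_2(\mathcal X)}$, we conclude that $\Lambda_K\le CK^{3+2\varepsilon}$. For small $\varepsilon$, this is $o(\sqrt n)$.

*Sobolev densities.* Let $\omega_l=\int e^{2\pi ilx/A}d\omega(x)$, so that $\omega_0=0$. The periodization of a compactly supported $H^\nu$ function is in $H^\nu$ of the circle. Hence $\sum_l|l|^{2\nu}|\omega_l|^2<\infty$. We have

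$$
\int\bar m\,d\omega=\int(\bar m-F)\,d\omega+\sum_{l\ne0}F_l\omega_l .
$$

By (15) and the Cauchy–Schwarz inequality,

$$
\sup_K\Lambda_K^2\le C\big(1+V(\vartheta)\big),\qquad V(\vartheta)=\sum_{l\ne0}\frac{|\omega_l|^2}{\langle l\vartheta\rangle^2}.
$$

Choose $p$ with $1/(2\nu+1)<p<1/2$. Hölder's inequality gives $\sum_l|\omega_l|^{2p}<\infty$. For fixed $A$, it follows that

$$
\int_0^1V(\vartheta)^p\,d\vartheta\le\sum_{l\ne0}|\omega_l|^{2p}\int_0^1\langle t\rangle^{-2p}dt<\infty .
$$

By Fubini's theorem, $\sup_K\Lambda_K<\infty$ for almost every $h$.

The functions $v$ in the proof of Lemma B.1 are Riesz representers of one functional on nested spaces, for the inner product $E_t$. Their increments are orthogonal and their norms are bounded, so they converge in $L_2$. The derivatives $\dot f$ converge uniformly. Hence $G$ converges, and $\sigma_n$ converges to a limit $\sigma\in(0,\infty)$. Lemma B.1 completes the proof. ■

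**Proof of Theorem 5.1.(iii) and Remark 5.1.** Put $a=h_2-h_1$. The Fourier transform of $\omega$ is entire and not identically zero, so it is nonzero at $2\pi/a$ for almost every $a$. We can therefore choose a phase $c$ such that

$$
m^*(x)=\cos\big(2\pi(x-h_1)/a+c\big)\quad\text{satisfies}\quad\int m^*d\omega\ne0 .
$$

With $\lambda^*(u)=-m^*(u+h_1)$, we have $m^*(x)+\lambda^*(x-h_j)=0$ for $j=1,2$. Adding multiples of $(m^*,\lambda^*)$ to $(m,\lambda)$ changes $\theta_o$ but not the distribution of the data. Thus $\theta_o$ is not identified.

Let $b$ be the coefficient vector of the degree $K$ Taylor polynomials of $m^*$ and $\lambda^*$. Then $\|P_K(\cdot,h)'b\|\le C^K/K!$, while $\rho_K'b\to\int m^*d\omega$. Hence $\Lambda_K\ge K!/C^K$ for large $K$, after enlarging $C$. This exceeds every power of $n$, because $n=o(K^{2s})$. By Theorem 3.1, $\widehat\sigma/\sqrt n$ diverges in probability.

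Finally, with probability approaching one,

$$
\|P_K(\cdot,\widehat h)'b\|\ge|\widehat h-h|/C-C^K/K!\ge1/n .
$$

The ratio $b'\Gamma(\widehat h)b\,/\,b'\Gamma(h)b$ therefore diverges faster than every power of $n$, which proves Remark 5.1. ■
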